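# Intractable Boolean Functions with Bounded Variation with Respect to Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with large variation with respect to half-spaces has no representation by a one-hidden-layer perceptron network with few units and small output weights. The converse is shown to fail for Boolean functions. Explicit Boolean functions of $d$ variables are constructed whose variations are at most $5$, but whose representations need $d^{\Omega(\log d/\log\log d)}$ units or output weights of that size. For variations of order $\sqrt d$, the bound becomes exponential. Both results come from an analysis of functions $F(x\oplus y\oplus z)$. Their variation is governed by the $l_1$-norm of the Fourier transform of $F$, and their tractability by the size of its support. The lower bounds allow arbitrary input weights and all nondecreasing activations with values in $[0,1]$.

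**Keywords:** shallow networks, variation with respect to half-spaces, tractability of exact representations, Fourier sparsity, additive combinatorics.

## 1 Introduction

A perceptron network with one hidden layer and a linear output can compute any function on a finite domain exactly [1]. Easy and hard tasks therefore differ only in the cost of a representation. This cost has two components: the number of hidden units and the sizes of output weights.

The main tool for estimating it is variation with respect to half-spaces, introduced by Barron [2] and extended to general dictionaries by Kůrková [3]. Kůrková [4] called a family of functions *tractable* when both components grow polynomially with the number $d$ of variables, and proposed variation as a measure of tractability. She proved that most suitably normalized functions on the Boolean cube have exponentially large variations and so are intractable. Her concrete example was inner product mod 2 [5]. Further bounds of this kind appeared in [6, 7], and the underlying correlation argument is also used in circuit complexity [8].

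These results use the proposed measure in one direction. We ask about the other one: *is every Boolean function with small variation tractable?* The restriction to Boolean values matters, since a real-valued function can be rescaled to have any variation.

There are reasons to expect a positive answer. By sampling, a function on $\{0,1\}^d$ with variation $V$ can be approximated uniformly within $\varepsilon$ by $O(dV^2/\varepsilon^2)$ perceptrons (cf. [2]). For two related norms, Boolean values even force short exact representations. A Boolean function with bounded Fourier $l_1$-norm is a signed sum of boundedly many indicators of subspaces [9]. A Boolean matrix with bounded factorization norm is a signed sum of boundedly many blow-ups of identity matrices [10].

Known lower bounds that avoid variation do not settle the question. Williams [11] obtained superpolynomial bounds for functions computable in nondeterministic superpolynomial time, with no control of their variations. Another approach splits the variables into two groups and studies the resulting matrix (see [12]). Tomar [13] recently reported exponential bounds, with unrestricted output weights, for inner product mod 2 and related inner products, which are highly varying. To our knowledge, no Boolean function with polynomial variation has been proved intractable.

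We show that the answer is negative even for variation at most $5$. We also characterize tractability for the Boolean functions $F(x\oplus y\oplus z)$. Such a function has polynomial variation exactly when the Fourier coefficients of $F$ have polynomial $l_1$-norm. It is tractable exactly when only polynomially many of them are nonzero. In particular, the test whether $x\oplus y\oplus z=0$ has variation at most $3\sqrt d$, yet networks with polynomial sums of absolute output weights need $2^{d/3}$ units to compute it, up to a polynomial factor.

Section 2 fixes notation. Section 3 derives a lower bound on network size from a concentration property of spectra of perceptrons. Section 4 applies it to functions with small variations, and Section 5 discusses what remains open.

## 2 Preliminaries

Throughout, $d\ge2$. Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. We use two dictionaries of functions of $p\in\{0,1\}^d$:
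$$H_d:=\{\vartheta(v\cdot p+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\},$$
$$U_d:=\{\sigma(v\cdot p)\mid v\in\mathbb R^d,\ \sigma:\mathbb R\to[0,1]\text{ nondecreasing}\}.$$
The first consists of *Heaviside perceptrons*. The second contains them, as well as logistic units and rectified linear units scaled to have maximum one on the cube.

By a *network* we mean a sum $\sum_{i=1}^n w_ig_i$ with $w_i\in\mathbb R$ and $g_i\in U_d$. Its *size* is $n$ and its *weight* is $W:=\max\{1,\sum_i|w_i|\}$. Following [4], a family of functions is *tractable* over a dictionary if it has exact representations by units from that dictionary with $n$ and all $|w_i|$ bounded by a polynomial in $d$. The *variation with respect to half-spaces* is the norm
$$\|f\|_{H_d}:=\min\Big\{\sum_i|w_i|\ \Big|\ f=\sum_i w_ig_i,\ g_i\in H_d\Big\}.$$

We identify $\{0,1\}^m$ with the group $\mathbb F_2^m$ and write $\oplus$ for its addition. Expectations are uniform unless stated otherwise. Put $\chi_s(x):=(-1)^{s\cdot x}$ and $\widehat F(s):=\mathbb E_xF(x)\chi_s(x)$. We write $\|\widehat F\|_1:=\sum_s|\widehat F(s)|$, and $\|\widehat F\|_0$ for the number of nonzero coefficients. The indicator $\delta_m$ of the zero vector has $\widehat{\delta_m}\equiv2^{-m}$, so
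$$\|\widehat{\delta_m}\|_1=1,\qquad \|\widehat{\delta_m}\|_0=2^m. \tag{1}$$

An *encoding* is a map
$$e(x,y,z)=(e_1(x),e_2(y),e_3(z))\in\{0,1\}^d,$$
where the maps $e_j:\{0,1\}^m\to\{0,1\}^{d_j}$ are arbitrary and $d_1+d_2+d_3=d$. A function $f$ on $\{0,1\}^d$ is a *lift* of $F$ if, for some encoding,
$$f(e(x,y,z))=F(x\oplus y\oplus z)\quad\text{for all }x,y,z.$$
Given an encoding, we associate with each $g:\{0,1\}^d\to\mathbb R$ its *diagonal spectrum*
$$\widetilde g(s):=\mathbb E_{x,y,z}\,g(e(x,y,z))\chi_s(x)\chi_s(y)\chi_s(z).$$
It depends linearly on $g$. If $f$ is a lift of $F$ under this encoding, then $\widetilde f=\widehat F$.

## 3 Spectra of Shallow Networks

We first show that the diagonal spectrum of a small network is concentrated, in the $l_1$-norm, on a small set. For integer-valued functions, we then turn concentration into sparsity.

We need the Balog–Szemerédi–Gowers theorem combined with the Plünnecke–Ruzsa inequality [14, Sections 2.5 and 6.5]. For a finite subset $B$ of an abelian group, let $\mathcal E(B)$ be the number of quadruples in $B^4$ with $b_1-b_2=b_3-b_4$.

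**Theorem 1 ([14]).** *There is an absolute constant $C_0$ with the following property. If $K\ge2$, $B\neq\emptyset$ and $\mathcal E(B)\ge|B|^3/K$, then some $B'\subseteq B$ satisfies $|B'|\ge K^{-C_0}|B|$ and $|B'+B'+B'|\le K^{C_0}|B'|$.*

The next lemma says that most powers of a function have their large Fourier coefficients in one small set. Its Cauchy–Schwarz step is modeled on Gowers [15]. Doubling was used to control an image in $\mathbb F_2^m$ by Green, Manners and Tao [16]. A maximum over the empty set is taken to be zero.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Let $u:\{0,1\}^m\to\mathbb C$ satisfy $|u|\equiv1$, let $T$ be a positive integer, and let $0<\varepsilon\le1/2$. Then there is a set $S\subseteq\{0,1\}^m$ with $|S|\le\varepsilon^{-C_1}$ and*
$$\sum_{t=1}^T\max_{s\notin S}|\widehat{u^t}(s)|\le2\varepsilon T.$$

**Proof.** For $\gamma=(t,s)$ in the group $\mathbb Z\times\mathbb F_2^m$, put $P(\gamma):=|\widehat{u^t}(s)|^2$. By Parseval's identity, $\sum_sP(t,s)=1$ for every $t$. Call $(t,s)$ *large* if $1\le t\le T$ and $P(t,s)\ge\varepsilon^2$. There are at most $T/\varepsilon^2$ large pairs.

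Set $K:=\varepsilon^{-10}$ and $\eta:=\varepsilon K^{-2C_0}$. Let $S$ consist of those $s$ that occur in more than $\eta T$ large pairs. Then $|S|\le\varepsilon^{-20C_0-3}$. It suffices to prove that at most $\varepsilon T$ values of $t$ occur in a large pair with $s\notin S$. Each of these contributes at most $1$ to the sum, and every other value contributes at most $\varepsilon$.

Suppose there are more, and choose one such pair for each of them. We obtain a set $B$ of more than $\varepsilon T$ large pairs with distinct first coordinates. Define
$$\psi_{(t,s)}(x,x'):=u(x)^tu(x')^{-t}\chi_s(x)\chi_s(x').$$
Then $\mathbb E\psi_\gamma=P(\gamma)$ and $\psi_\gamma\overline{\psi_{\gamma'}}=\psi_{\gamma-\gamma'}$. Hence
$$\varepsilon^4|B|^2\le\Big|\mathbb E\sum_{\gamma\in B}\psi_\gamma\Big|^2\le\mathbb E\Big|\sum_{\gamma\in B}\psi_\gamma\Big|^2=\sum_{\gamma,\gamma'\in B}P(\gamma-\gamma')\le\Big(\mathcal E(B)\sum_{\lambda\in B-B}P(\lambda)^2\Big)^{1/2}.$$
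Elements of $B-B$ have fewer than $2T$ different first coordinates, so the last sum is at most $2T$. Therefore $\mathcal E(B)\ge\varepsilon^8|B|^4/(2T)\ge|B|^3/K$.

Take $B'$ from Theorem 1, and let $S'$ be its set of second coordinates. For each $s\in S'$, fix a pair $(t_s,s)\in B'$. For every $(t,s')\in B'$, the set $B'+B'+B'$ contains
$$(t_s,s)+(t,s')+(t,s')=(t_s+2t,\ s).$$
This element determines $s$, then $t$, and then $s'$. Thus $|S'||B'|\le|B'+B'+B'|$, which gives $|S'|\le K^{C_0}$. As $S'$ is disjoint from $S$,
$$K^{-C_0}\varepsilon T<|B'|\le|S'|\eta T\le K^{-C_0}\varepsilon T,$$
a contradiction. $\square$

To apply the lemma, we expand a unit in powers of a single exponential. Such expansions of half-spaces were used, for example, by Gopalan, Kane and Meka [17].

**Proposition 1.** *There is an absolute constant $C_2$ such that, for every encoding and every network $g=\sum_iw_ig_i$ of size $n$ and weight $W$,*

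*(i) $\sum_s|\widetilde g(s)|\le d^2\sum_i|w_i|$;*

*(ii) there is a set $S$ with $|S|\le n(dW)^{C_2}$ and $\sum_{s\notin S}|\widetilde g(s)|\le1/4$.*

**Proof.** Consider one unit $h(p)=\sigma(v\cdot p)$. We first replace $v$ by an integer vector in the standard way. For each $\xi\in\{-1,0,1\}^d$, impose on $a\in\mathbb R^d$ the condition $a\cdot\xi\ge1$, $a\cdot\xi=0$ or $a\cdot\xi\le-1$, according as $v\cdot\xi$ is positive, zero or negative. The resulting polyhedron contains a multiple of $v$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple $a$ of this vertex has integer coordinates of absolute value at most $d!$.

The forms $a\cdot p$ and $v\cdot p$ order the cube in the same way, including ties. Hence $h(p)=\rho(a\cdot p)$ for a nondecreasing $\rho:\{-M,\dots,M\}\to[0,1]$, where $M:=d^d\ge d\cdot d!$. With $Q:=2M+1$, write
$$\rho(k)=\sum_{t=-M}^Mc_t\exp(2\pi\mathrm i\,tk/Q).$$
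The function $\rho$ is a combination of indicators of intervals, with nonnegative coefficients of sum at most one. Summing geometric series, we get
$$|c_0|\le1,\qquad |c_t|\le\frac1{Q|\sin(\pi t/Q)|}\le\frac1{2|t|}\quad(t\ne0).$$

Now $a\cdot e(x,y,z)=\phi_1(x)+\phi_2(y)+\phi_3(z)$ for some functions $\phi_j$. Setting $u_j:=\exp(2\pi\mathrm i\,\phi_j/Q)$ gives
$$\widetilde h(s)=\sum_tc_t\,\widehat{u_1^t}(s)\,\widehat{u_2^t}(s)\,\widehat{u_3^t}(s).$$
By Cauchy–Schwarz and Parseval, $\sum_s|\widehat{u_2^t}(s)\widehat{u_3^t}(s)|\le1$. So for every set $S$,
$$\sum_{s\notin S}|\widetilde h(s)|\le\sum_t|c_t|\max_{s\notin S}|\widehat{u_1^t}(s)|. \tag{2}$$
For $S=\emptyset$, the right side is at most $2+\ln M\le d^2$. This proves (i).

For (ii), put $\varepsilon:=1/(16d^2W)$. Apply Lemma 1 to $u_1$ with $T=1,2,4,\dots,2^{\lceil\log_2M\rceil}$. There are at most $d^2$ such values of $T$. Let $S_h$ be the union of the resulting sets and $\{0\}$, and use $S=S_h$ in (2).

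The term $t=0$ vanishes. The maxima for $t$ and $-t$ agree, because the characters $\chi_s$ are real. Each $t\in\{1,\dots,M\}$ lies in $(T/2,T]$ for one of the chosen $T$. Consequently,
$$\sum_{s\notin S_h}|\widetilde h(s)|\le\sum_T\frac2T\cdot2\varepsilon T\le4d^2\varepsilon=\frac1{4W}.$$
The set $S:=\bigcup_iS_{g_i}$ therefore satisfies the required inequality, and
$$|S|\le n\big(1+d^2(16d^2W)^{C_1}\big)\le n(dW)^{C_2}. \qquad\square$$

The passage to sparsity is a determinant argument in the spirit of Morgenstern [18].

**Lemma 2.** *Let $F:\{0,1\}^m\to\mathbb Z$ be nonzero and let $\sum_{s\notin S}|\widehat F(s)|\le1/4$. Then $\|\widehat F\|_0\le|S|\log_2(4\|\widehat F\|_1)$.*

**Proof.** Write $r:=\|\widehat F\|_0$, $R:=|S|$ and $K:=\|\widehat F\|_1$. Since $K\ge\max|F|\ge1$, we may assume $r>R$. The matrix with entries
$$F(x\oplus y)=\sum_s\widehat F(s)\chi_s(x)\chi_s(y)$$
has rank $r$. Choose a nonsingular $r\times r$ submatrix $A$. Its entries are integers, so $|\det A|\ge1$.

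We have $A=\sum_s\widehat F(s)A_s$, where each $A_s$ has rank one and entries $\pm1$, and hence trace norm $r$. Thus the singular values $\sigma_1\ge\dots\ge\sigma_r$ of $A$ have sum at most $Kr$. Moreover, $A$ is within $r/4$ in trace norm of a matrix of rank at most $R$. By the Eckart–Young–Mirsky theorem, the least distance to such a matrix equals $\sum_{i>R}\sigma_i$, so this sum is at most $r/4$.

Divide the first $R$ singular values by $4K$ and keep the others. The resulting $r$ numbers have sum at most $r/2$. The inequality of arithmetic and geometric means gives
$$(4K)^{-R}\le(4K)^{-R}|\det A|\le2^{-r}. \qquad\square$$

Together, these estimates give our general lower bound.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If a lift of $F:\{0,1\}^m\to\mathbb Z$ is represented by a network with $d$ inputs, size $n$ and weight $W$, then*
$$n\ge\frac{\|\widehat F\|_0}{(dW)^C}.$$

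**Proof.** We may assume $F\ne0$. The diagonal spectrum of the network is $\widehat F$. Proposition 1 and Lemma 2 yield $\|\widehat F\|_0\le n(dW)^{C_2}\log_2(4d^2W)$. $\square$

## 4 Intractable Functions with Small Variations

To bound variations from above, we average perceptrons over random signs. For $Z\in\mathbb R^k$ and uniform $\alpha\in\{-1,1\}^k$, let
$$\kappa(Z):=\mathbb E_\alpha\,\alpha_1\cdots\alpha_k\,\vartheta(\alpha\cdot Z).$$
Then $|\kappa(Z)|\le1/2$. For $\xi\in\{-1,1\}^k$, the substitution $\alpha_j\mapsto\alpha_j\xi_j$ shows that
$$\mathbb E_\alpha\,\alpha_1\cdots\alpha_k\,\vartheta\Big(\sum_j\alpha_j\xi_jZ_j\Big)=\kappa(Z)\,\xi_1\cdots\xi_k. \tag{3}$$
Furthermore,
$$\kappa(1,\dots,1)=2^{-k}\sum_{j\le k/2}(-1)^j\binom kj=(-1)^{\lfloor k/2\rfloor}2^{-k}\binom{k-1}{\lfloor k/2\rfloor}. \tag{4}$$
This equals $-1/4$ for $k=3$. Its absolute value is always at least $1/(3\sqrt k)$, since the last binomial coefficient is at least $2^{k-1}/\sqrt{2k}$.

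The simplest lift is $F^\oplus(x,y,z):=F(x\oplus y\oplus z)$, with $d=3m$. For it, the bounds of Section 3 are tight up to polynomial factors.

**Theorem 3.** *Let $F:\{0,1\}^m\to\{0,1\}$ be nonzero and let $d=3m$. Then*

*(i) $d^{-2}\|\widehat F\|_1\le\|F^\oplus\|_{H_d}\le3\sqrt d\,\|\widehat F\|_1$;*

*(ii) $F^\oplus$ is represented by a Heaviside network of size at most $(d+1)\|\widehat F\|_0$ and weight at most $(2d+1)\|\widehat F\|_1$;*

*(iii) a family of such functions $F_m^\oplus$ is tractable over $H_d$, or over $U_d$, if and only if $\|\widehat{F_m}\|_0$ is bounded by a polynomial in $m$.*

**Proof.** We have $F^\oplus=\sum_s\widehat F(s)\chi_s^\oplus$, and each $\chi_s^\oplus$ is either the constant $1$ or a parity of $k\le d$ bits $p_1,\dots,p_k$. Applying (3) and (4) with $\xi_j=1-2p_j$ bounds the variation of this parity by $3\sqrt k$. This gives the upper bound in (i). The lower bound is Proposition 1(i).

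The same parity equals $1+2\sum_{j=1}^k(-1)^j\vartheta(p_1+\dots+p_k-j)$, which gives (ii). Statement (iii) follows from (ii), the inequality $\|\widehat F\|_1\le\|\widehat F\|_0$, and Theorem 2. $\square$

Let $\zeta_d:=\delta_m^\oplus$ be the test whether $x\oplus y\oplus z=0$. It separates variation from tractability exponentially. It also shows that, for networks of polynomial weight, the factor $\varepsilon^{-2}$ in the sampling bound is needed down to exponentially small errors.

**Corollary 1.** *Let $d=3m$. Then $\|\zeta_d\|_{H_d}\le3\sqrt d$, and for every network $g$ of size $n$ and weight $W$:*

*(i) if $g=\zeta_d$, then $n\ge2^{d/3}(dW)^{-C}$;*

*(ii) if $\max|g-\zeta_d|\le\varepsilon$, where $2^{-d/6}\le\varepsilon\le1/8$, then $n\ge\varepsilon^{-2}(dW)^{-C_2}/64$.*

**Proof.** The bound on variation and (i) follow from (1) and Theorems 2 and 3.

For (ii), let $k$ be the largest integer with $2^k\le\varepsilon^{-2}/16$, so that $2\le k\le m$. Padding vectors with zeros makes $\zeta_d$ a lift of $\delta_k$. For this encoding, the Cauchy–Schwarz and Bessel inequalities give
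$$\sum_s|\widetilde g(s)-2^{-k}|\le2^{k/2}\varepsilon\le1/4.$$
The set $S$ from Proposition 1(ii) therefore satisfies $1-2^{-k}|S|\le1/2$. Hence $|S|\ge2^{k-1}\ge\varepsilon^{-2}/64$. $\square$

By Theorem 3(ii), the exponent $d/3$ is optimal. Three summands are also necessary: the test whether $x\oplus y=0$ equals $\vartheta(\lambda)-\vartheta(\lambda-1)$ with $\lambda=\sum_i2^i(x_i-y_i)$.

It remains to remove the factor $\sqrt d$. Theorem 2 holds for every encoding, so we may give the network additional inputs computed separately from $x$, $y$ and $z$. The construction interpolates parity on the middle layers of a cube, an idea used for voting polynomials [19] and, with random shifts, for probabilistic rank [20]. It also merges linear equations into one, as in [21].

**Theorem 4.** *Let $r\ge2$ be an integer, $m=r^2\lceil\log_2r\rceil$, and $d\ge6(2r^3)^{7r}$. Then every $F:\{0,1\}^m\to\{0,1\}$ has a lift $f:\{0,1\}^d\to\{0,1\}$ with $\|f\|_{H_d}\le5\|\widehat F\|_1$.*

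**Proof.** *The encoding.* Split the $m$ coordinates into $q:=r^2$ blocks of length $\ell:=\lceil\log_2r\rceil$, and put $D:=7r$. Let $\Sigma$ be the set of nonzero vectors whose supports meet at most $D$ blocks. Then
$$|\Sigma|\le(q2^\ell)^D\le(2r^3)^{7r}.$$
For each $s\in\Sigma$ with at least two ones, write $s=s'\oplus s''$, where $s''$ is the unit vector at the first one of $s$. Both $s'$ and $s''$ belong to $\Sigma$.

Let $e_0(x)$ consist of the bits $p_s:=s\cdot x\bmod2$ for all $s\in\Sigma$, together with the carry bits $b_s:=p_{s'}p_{s''}$ for those $s\in\Sigma$ with at least two ones. By induction on the number of ones in $s$, a binary vector has the form $e_0(x)$ exactly when it satisfies all the equations
$$p_{s'}+p_{s''}-p_s-2b_s=0. \tag{5}$$
The vector $x$ is read off from the bits indexed by unit vectors.

Put $e(x,y,z):=(e_0(x),e_0(y),e_0(z))$ and let $X$ be its image. This encoding has at most $6|\Sigma|\le d$ coordinates. We work on the cube with these coordinates. Any remaining ones are set to zero in the encoding and ignored by all functions below.

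On the cube, the left sides of (5) take values in $\{-3,\dots,2\}$. Multiply them, for all three parts, by distinct powers of $4$ and add. The result is an integer-valued affine function $A$ that vanishes exactly on $X$, because a nonzero left side is not divisible by $4$.

Define $f(e(x,y,z)):=F(x\oplus y\oplus z)$, and $f:=0$ outside $X$. Define $f_s$ in the same way from $\chi_s$. Since $f=\sum_s\widehat F(s)f_s$, it suffices to prove $\|f_s\|_{H_d}\le5$ for each $s\in\{0,1\}^m$.

*A random affine function for $\chi_s$.* Write $\chi_s=\xi_1\cdots\xi_q$, where $\xi_j$ is the character given by the $j$-th block of $s$. For uniform $a\in\{-1,1\}^q$, put
$$N_a(x):=\frac12\sum_{j=1}^q(1-a_j\xi_j(x)).$$
For every $x$, this variable has the binomial distribution with parameters $q$ and $1/2$. Choose a real polynomial $R$ of degree at most $D$ with $R(k)=(-1)^k$ at all integers $k$ satisfying $|k-q/2|\le D/2$. There are at most $D+1$ such integers. Set
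$$L_a(x):=a_1\cdots a_q\,R(N_a(x)).$$
This is a polynomial of degree at most $D$ in $\xi_1,\dots,\xi_q$. It is thus a linear combination of $1$ and the characters $\chi_t=1-2p_t$ with $t\in\Sigma$. In particular, it is an affine function of $e_0(x)$.

Since $a_1\cdots a_q\,\chi_s(x)=(-1)^{N_a(x)}$, we have
$$L_a(x)=\chi_s(x)Z,\qquad Z:=(-1)^{N_a(x)}R(N_a(x)).$$
The distribution of $Z$ does not depend on $x$. By Chebyshev's inequality, $\Pr(Z\ne1)\le q/D^2=1/49$.

*Averaging.* Choose three independent copies of $a$. Let $L_1,L_2,L_3$ be the corresponding affine functions of the three parts of the input. Fix $\Lambda$ larger than $|L_1|+|L_2|+|L_3|$ on the whole cube, for all of the finitely many choices. For an independent uniform $\alpha\in\{-1,1\}^3$, consider the perceptron
$$h:=\vartheta(\Lambda A+\alpha_1L_1+\alpha_2L_2+\alpha_3L_3).$$
Outside $X$, its value does not depend on $\alpha$, so $\mathbb E\,\alpha_1\alpha_2\alpha_3h=0$ there. At $e(x,y,z)$, identity (3) gives
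$$\mathbb E\,\alpha_1\alpha_2\alpha_3h=\bar\kappa\,\chi_s(x)\chi_s(y)\chi_s(z),\qquad\bar\kappa:=\mathbb E\,\kappa(Z_1,Z_2,Z_3),$$
where the $Z_j$ are independent copies of $Z$. The constant $\bar\kappa$ is the same at all points of $X$, and by (4),
$$\bar\kappa\le-\frac14\Big(1-\frac3{49}\Big)+\frac12\cdot\frac3{49}=-\frac{10}{49}.$$
Hence $f_s=\bar\kappa^{-1}\,\mathbb E\,\alpha_1\alpha_2\alpha_3h$ on the whole cube, and $\|f_s\|_{H_d}\le4.9$. $\square$

Applying the theorem to $\delta_m$ answers the question from the introduction for bounded variation.

**Corollary 2.** *There is a constant $c>0$ such that, for all sufficiently large $d$, an explicit function $f_d:\{0,1\}^d\to\{0,1\}$ has the following properties:*

*(i) $\|f_d\|_{H_d}\le5$;*

*(ii) every representation $f_d=\sum_{i=1}^nw_ig_i$ with $g_i\in U_d$ satisfies*
$$\max\{n,|w_1|,\dots,|w_n|\}\ge d^{\,c\log d/\log\log d};$$

*(iii) every representation by Heaviside perceptrons, whatever its output weights, has $\Omega((\log d/\log\log d)^2)$ units.*

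**Proof.** Take the largest $r$ with $6(2r^3)^{7r}\le d$, and let $f_d$ be the lift of $\delta_m$ constructed in Theorem 4. Then (i) follows from (1). As $\log d=\Theta(r\log r)$, we have
$$m=\Theta(r^2\log r)=\Theta\Big(\frac{\log^2d}{\log\log d}\Big).$$
If $B$ denotes the maximum in (ii), then $W\le B^2$. Theorem 2 gives $2^m\le d^CB^{2C+1}$, which proves (ii).

For (iii), take a representation with the fewest perceptrons. They are linearly independent, so the output weights solve a nonsingular $n\times n$ system whose coefficients and right sides lie in $\{0,1\}$. Cramer's rule gives $|w_i|\le n!$. Thus $2^m\le n(d\,n\cdot n!)^C$, and so $n=\Omega(m/\log m)$. $\square$

## 5 Discussion

Large variation is only one cause of intractability of shallow networks. A second one is present even in Boolean functions of bounded variation: a unit with arbitrary real input weights can contribute substantially to only a few of the parities $\chi_s(x\oplus y\oplus z)$. For the functions $F(x\oplus y\oplus z)$, this obstruction decides tractability completely. It also limits the use of the $l_1$-norm of output weights as a substitute for sparsity, since every Heaviside network that minimizes this norm for $\zeta_d$ has at least $2^{d/3}/d^{O(1)}$ units.

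Both $\zeta_d$ and $f_d$ are conjunctions of $O(d)$ conditions on at most four bits each. They are therefore computed by two-hidden-layer networks with $O(d)$ perceptrons and bounded weights, an advantage of depth that variation does not detect. Moreover, under every split of the variables into two groups $p,p'$, each of these functions is a test of the form $\lambda(p)=\lambda'(p')$. Its matrix is thus a single blow-up of an identity matrix, possibly with zero rows and columns. So the factorization norm and the ranks studied in [10, 12] give no lower bound for it either.

Two questions remain open. For bounded variation, our bound is only quasipolynomial, and we do not know whether it can be made exponential. We also do not know whether $\zeta_d$ needs superpolynomially many perceptrons when output weights are unrestricted, because Theorem 2 gives nothing once $(dW)^C\ge2^{d/3}$.
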